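# Rule recovery in Algebraic Machine Learning: how much data the freest model needs, and in which algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

Martin-Maroto, Abderrahaman-Elena, Méndez and de Polavieja proved a rule-recovery theorem for semilattices. If the data consist of all consequences of a hidden rule $P$ other than $P$ itself, their freest model has at most $|P|$ non-redundant atoms foreign to the rule. We strengthen this theorem in three ways. First, we extend the bound to a random fraction of the consequences and find the exponential growth rate of the number of foreign atoms. Second, we obtain exact recovery: the non-redundant atoms of the rule are precisely those of the data with at most $|P|+1$ constants, provided that the data determine the rule among rules with at most $2|P|+1$ axioms. The number $2|P|+1$ is optimal. For a fixed rule, the number of random examples needed is logarithmic in the number of constants, and the threshold is optimal among learners that tolerate additional correct examples. Third, the original bound holds in a locally finite variety if and only if irredundant subdirect decompositions are unique in that variety. In every other locally finite variety, a single axiom can leave exponentially many foreign atoms.

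## 1 Introduction

A decomposition is most useful when its relevant components can be found from few observations. A signal with few frequencies, for example, is determined by few samples, and so is a polynomial with few monomials. Results of this kind say how many observations are needed and how the right components are recognized.

This paper studies the same question for subdirect decompositions [4], on which Algebraic Machine Learning (AML) is built [1]. In AML, rules and data are axioms of a semilattice on $n$ constants, and the components are called atoms. Write $\mathrm{Nr}(S)$ for the non-redundant atoms of the freest model of the axioms $S$. The main theorem of [1] (Section 3.5 and Theorem 23(i)) takes as data the set $Q$ of all consequences of a rule $P$ other than $P$, and concludes that

$$\mathrm{Nr}(Q)\subseteq \mathrm{Nr}(P)\cup\Pi,\qquad |\Pi|\le |P|. \tag{1}$$

This uses exponentially many examples. It neither guarantees that the atoms of the rule appear nor tells them apart from those of $\Pi$, and it concerns semilattices only. Our contributions are:

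1. We extend Eq. (1) to a random fraction of the consequences, and determine the exponential order of $|\Pi|$ for every fixed rule.

2. We prove that the narrow atoms of $\mathrm{Nr}(Q)$ are exactly $\mathrm{Nr}(P)$ whenever the data determine the rule. We prove a converse, and both directions have optimal constants.

3. We show that, for every rule and every distribution of contexts, a failure of this selection forces every learner to fail on that rule or a related one. For independent contexts we find the sharp threshold.

4. We determine all locally finite varieties in which Eq. (1) holds, and show that it fails exponentially in all the others.

## 2 Related work

**Algebraic Machine Learning.** Atomized semilattices were developed in [2], and Eq. (1) is proved in [1]. The finite-data analysis of [1] approximates error rates under independence assumptions, and the study in [3] is empirical. We prove exact recovery from finite data.

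**Horn theories and closure systems.** Semilattice axioms are Horn implications, and non-redundant atoms are complements of characteristic models [5, 6]. Checking a list of characteristic models against a Horn theory is coNP-complete [7]. Horn theories can be learned from entailment with queries [8], whereas our learner is passive. The proof of Theorem 7 repairs an axiom by adding one constant to its premise, a device known from updates of closure systems [9].

**Learning from positive examples.** An $s$-term DNF is an $s$-CNF, which can be learned by deleting clauses that contradict examples [10, 11]. Theorems 2 and 6 carry this classical idea over to atoms. The general theory of positive-only learning concerns approximate prediction [12, 13]. Our condition on the data is Angluin's notion of a characteristic sample [14], and adding correct examples to a random sample is a monotone adversary [15, 16]. What we add is the sharp relation between characteristic samples and narrow atoms, and the matching lower bounds.

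**Random hypergraphs.** Hitting sets and minimal transversals of random hypergraphs are studied in [17, 18]. The second-moment calculation in Theorem 8 is of the type used in [17]. Our counts concern hidden rules whose axioms may be chained.

**Unique decompositions.** Dilworth characterized lattices with unique irredundant meet decompositions [19], and Theorem 9 is a known form of his result. Canonical decompositions in semidistributive lattices are also classical [20]. Aglianò and Kearnes studied the closely related congruence semimodular varieties [21]. We show that, across a variety, uniqueness is necessary for any subexponential version of Eq. (1).

## 3 Framework

### 3.1 Rules, data and atoms

Let $C$ be a set of $n$ constants. A term is a non-empty subset of $C$, the operation $\odot$ is union, and a *duple* is an expression $L\le R$ between terms. All duples here are positive. A *rule* $P$ is a set of duples, called its axioms, and the data $Q$ are a set of consequences of $P$.

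We identify an atom with its upper segment, a non-empty set $U\subseteq C$, and call $|U|$ its *width*. The members of $\mathrm{Nr}(S)$ of width at most $w$ form $\mathrm{Nr}_w(S)$. The *additional* and the *lost* atoms are

$$\Pi=\mathrm{Nr}(Q)\setminus \mathrm{Nr}(P),\qquad \Omega=\mathrm{Nr}(P)\setminus \mathrm{Nr}(Q).$$

Let $P^\circ$ be the set of consequences of $P$ that have disjoint sides and are not equivalent to an axiom of $P$. The data in Eq. (1) contain $P^\circ$. This is so whether or not rewritings of axioms, such as $L\odot R\le R$, are withheld, as they are in the worked example of [1, Appendix B].

**Example 1.** Let $C=\{c,x_1,\dots,x_{n-1}\}$ and $P=\{c\le x_1\odot\cdots\odot x_{n-1}\}$. Then $Q=P^\circ$ is empty. There is one additional atom, $\{c\}$, as Eq. (1) allows. However, all $n-1$ atoms $\{c,x_i\}$ that express the rule are lost.

### 3.2 Counting the additional atoms when data are missing

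Suppose each member of $P^\circ$ is observed independently with probability $\rho$. Then (Appendix B, Theorem 3)

$$\mathbb E|\Pi|\le |P|\sum_{j=0}^n\binom nj(1-\rho)^{2^j-1}. \tag{2}$$

At $\rho=1$ only the term $j=0$ remains, which gives Eq. (1). In that case we also locate every lost atom.

For $\rho<1$ the additional atoms can be numerous (Appendix B, Theorem 4). With one axiom and any fixed $\rho\in(0,1)$, their expected number is $n^{\log_2\ln n+O(1)}$. For every fixed non-trivial rule and $\rho=2^{-\beta n}$ with $0<\beta<1$, with high probability

$$|\Pi|=2^{(H(\beta)+o(1))n}, \tag{3}$$

where $H$ is the binary entropy. Recovery from few examples must therefore rest on something other than a count.

### 3.3 Narrow atoms of the freest model are the hidden rule

Width separates the two kinds of atoms as soon as the data exclude the short competing rules (Appendix C, Theorem 5):

**Theorem.** *Let $P$ have $s$ axioms and let $Q$ be any set of consequences of $P$. If every set of at most $2s+1$ duples that implies $Q$ also implies $P$, then*

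$$\mathrm{Nr}_{s+1}(Q)=\mathrm{Nr}(P). \tag{4}$$

*Conversely, if Eq. (4) holds, every set of at most $s$ duples that implies $Q$ also implies $P$. Neither $2s+1$ nor $s$ can be improved.*

Under Eq. (4), no atom is lost and every additional atom is wider than every member of $\mathrm{Nr}(P)$.

The narrow atoms can be computed without the rest. Full Crossing creates atoms only as unions of existing atoms [1, Theorem 11]. Dropping those wider than $s+1$ at each step therefore leaves the narrow ones unchanged, and at most $n^{s+1}$ atoms are stored.

### 3.4 The number of examples needed

The *example* of an axiom $L\le R$ in a *context* $N\subseteq C$ is the duple $L\le R\cup(N\setminus L)$. Seeing each axiom in $s+1$ disjoint contexts gives Eq. (4), so $s(s+1)$ examples can suffice for any large $n$ (Appendix C, Theorem 6).

Suppose now that each axiom is seen in $m$ random contexts, and that any further consequences may be added to the data. Let each constant be absent from a context independently with probability $\alpha$, where $0<\alpha^s\le 1/2$, and put

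$$m^*=\frac{s\ln n}{-\ln(1-\alpha^s)}. \tag{5}$$

Above $(1+\eta)m^*$, Eq. (4) holds with probability at least $1-n^{-\eta s}$. Below $(1-\eta)m^*$, every learner fails with probability at least $1/2-o(1)$ on some rule with at most $s$ axioms (Appendix C, Theorem 8). The lower bound comes from a comparison valid for every rule and every distribution of contexts (Appendix C, Theorem 7).

### 3.5 Rule recovery in other algebras

In a general variety, axioms are equations and atoms are kernels of maps onto subdirectly irreducible algebras. We call an atom non-redundant if it belongs to some irredundant subdirect decomposition. A variety is *locally finite* if its finitely generated algebras are finite. Only two behaviors are then possible (Appendix D, Theorems 10 and 11):

**Theorem.** *Let $\mathcal V$ be a locally finite variety, and let $Q$ denote the consequences of $P$ that are not equivalent to an axiom of $P$. If every finite algebra in $\mathcal V$ has a unique irredundant subdirect decomposition, Eq. (1) holds for every $P$. Otherwise there is a number $d$ such that, for every $n>d$, some rule with one axiom has $|\Pi|\ge 2^{n-d}$.*

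Decompositions are identified here with their sets of kernels. We prove a second dichotomy for a smaller set of atoms, the *extremal* ones. The number of these that violate $P$ is always at most $|P|$ exactly when the finite members of $\mathcal V$ have meet-semidistributive congruence lattices.

## 4 Examples

### 4.1 Vertical bars

The task in [1, Appendix B] uses $k\times k$ bi-level images, $n=2k^2+1$ constants and $k$ axioms $v\le \mathit{bar}_j$. The rule has $k^k$ non-redundant atoms containing $v$, each with one black pixel per column. For each $j$, draw $m$ images with column $j$ black and the other pixels uniform.

An atom containing both colors of a pixel meets every image, so we set such atoms aside. The remaining family is closed under non-empty subsets, and the proof of Theorem 1(iv) applies within it. At most $n^k$ of its members have width at most $k+1$ and violate an axiom. Each of these discriminates a random image of that axiom with probability at least $2^{-k}$.

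By a union bound, $m\ge 2^k(k\ln n+\ln(1/\delta))$ gives exact recovery within this family with probability at least $1-\delta$. For $k=8$ and $\delta=0.01$, it is enough to draw $11{,}200$ of the $2^{56}$ images of each bar.

### 4.2 Adding operations

Congruence distributive varieties, such as varieties of lattices or Heyting algebras, have unique decompositions, because meet-irreducible elements of a distributive lattice are meet-prime. The locally finite ones therefore satisfy Eq. (1).

Semilattices have meet-semidistributive congruence lattices [22], and adding operations passes to a sublattice. The bound on extremal atoms thus holds in every locally finite variety with a semilattice operation.

Eq. (1) itself can fail after one operation is added. Take $\{0,1\}^2$ with coordinatewise maximum and $f(x,y)=(0,y)$. Its non-trivial proper congruences are the kernels $\theta,\kappa$ of the first and second coordinates, and the congruence $\mu\subset\kappa$ identifying only $(0,1)$ and $(1,1)$. Both $\{\theta,\kappa\}$ and $\{\theta,\mu\}$ are irredundant decompositions. The variety generated by this algebra is therefore on the exponential side.

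## 5 Discussion

The freest model holds the hidden rule long before it becomes small. For a fixed rule and independent contexts, its narrow part is correct after $O(\log n)$ examples. By Eq. (3), its wide part can still be exponentially large after exponentially many. Discarding wide atoms also amounts to a preference for rules with few axioms, and Theorem 5 gives the exact relation between the two.

Eq. (1) has a different origin. It follows from uniqueness of decompositions alone, and Theorem 11 shows that uniqueness cannot be dropped.

## 6 Limitations

The data are assumed to be correct, and the selection needs an upper bound on the number of axioms or on the width of the rule. We do not analyze Sparse Crossing.

The lower bounds concern learners that see positive duples and tolerate added consequences. A learner that knows nothing was added can use frequencies, and may need fewer examples.

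For other algebras we extend only the counting theorem. The atoms constructed in Theorem 11 need not all belong to the same irredundant decomposition.

## Appendices

- **Appendix A: Atoms of a set of duples.** Definitions and basic facts.
- **Appendix B: Additional and lost atoms.** The extension of Eq. (1) to partial data.
- **Appendix C: Exact recovery.** The characterization and the bounds on the number of examples.
- **Appendix D: Other algebras.** The two dichotomies for varieties.

## A Atoms of a set of duples

### A.1 Definitions

**Definition 1.** An atom $U$ **discriminates** $L\le R$ if it meets $L$ and misses $R$. It **violates** a set $S$ of duples if it discriminates one of them. Otherwise it is an **atom of $S$**. Unions of atoms of $S$ are atoms of $S$.

**Definition 2.** An atom of $S$ is **non-redundant** if it is not a union of strictly smaller atoms of $S$. These atoms form $\mathrm{Nr}(S)$, in agreement with [1, Theorems 8 and 9].

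**Definition 3.** A duple $L\le R$ is **trivial** if $L\subseteq R$. Two duples are **equivalent** if each implies the other.

### A.2 Basic results

The following facts are standard or implicit in [1, 2].

**Theorem 1.** *Let $S$ be a set of duples and $Q$ a set of consequences of $P$.*

*i) $S$ implies a duple if and only if no atom of $S$ discriminates it. Every atom of $S$ is a union of members of $\mathrm{Nr}(S)$.*

*ii) If $S$ implies a non-trivial duple $L\le T$, then $T$ contains the right side of a duple of $S$. Equivalent non-trivial duples have the same right side.*

*iii) Every atom of $P$ is an atom of $Q$, and $\Pi$ consists of the members of $\mathrm{Nr}(Q)$ that violate $P$.*

*iv) $\mathrm{Nr}_w(Q)=\mathrm{Nr}_w(P)$ if and only if no atom of $Q$ of width at most $w$ violates $P$.*

*Proof.* (i) Send the constants in an atom $U$ of $S$ to $1$ and the others to $0$. This gives a model of $S$ in which exactly the duples discriminated by $U$ fail. Conversely, if $L\not\le R$ in a model of $S$, then $\{c:c\not\le R\}$ is an atom of $S$ discriminating $L\le R$. The second claim follows by induction on width.

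(ii) Otherwise $C\setminus T$ meets every right side in $S$, so it is an atom of $S$ that discriminates $L\le T$. For the second claim, apply the first in both directions.

(iii) The first claim follows from (i). Hence an atom that is redundant for $P$ is redundant for $Q$, which gives the second.

(iv) If there is no such atom, $P$ and $Q$ have the same atoms of width at most $w$. Redundancy is decided by narrower atoms, so equality follows. Conversely, an atom of $Q$ of width at most $w$ is a union of members of $\mathrm{Nr}_w(Q)$. If these are atoms of $P$, so is their union. □

**Theorem 2.** *Let $U\in\mathrm{Nr}(S)$. For all but at most one $x\in U$, some duple of $S$ has a right side that meets $U$ exactly in $x$. In particular, $|U|\le|S|+1$.*

*Proof.* Choose $c\in U$ that lies in no smaller atom of $S$ contained in $U$. For $x\ne c$, the set $U\setminus\{x\}$ contains $c$, so it discriminates some $L\le R$ in $S$. Since $U$ meets $L$, it meets $R$, and hence $R\cap U=\{x\}$. Different constants $x$ give different duples. □

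## B Additional and lost atoms

Let $Q_\rho$ contain each member of $P^\circ$ independently with probability $\rho$. We use $0^0=1$.

**Theorem 3.** *Let $Q\supseteq Q_\rho$ be a set of consequences of $P$.*

*i) Eq. (2) holds.*

*ii) If $\rho=1$, every atom of $\Pi$ has the form $C\setminus R$, and every atom of $\Omega$ has the form $(C\setminus R)\cup\{x\}$, where $R$ is the right side of an axiom and $x\in R$.*

*iii) If $\rho=1$, then $|\Omega|\le\sum_{(L\le R)\in P}|R|$, and $\Omega$ is empty if every axiom has $|R|<n-|P|$.*

*Proof.* (i) Let $U$ violate $P$. Among the axioms it discriminates, choose $L\le R$ with $R$ maximal under inclusion. Put $Y=C\setminus(U\cup R)$.

For each non-empty $N\subseteq Y$, the duple $L\cap U\le R\cup N$ is a consequence of $P$ with disjoint sides, and $U$ discriminates it. By Theorem 1(ii) and the maximality of $R$, it is not equivalent to an axiom. It therefore belongs to $P^\circ$, and

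$$\Pr(U\text{ is an atom of }Q)\le(1-\rho)^{2^{|Y|}-1}. \tag{6}$$

The axiom and $Y$ determine $U$. Summing over them and using Theorem 1(iii) gives Eq. (2).

(ii) For $U\in\Pi$, Eq. (6) forces $Y=\emptyset$.

Let $U\in\Omega$. Choose $c\in U$ that lies in no atom of $P$ strictly contained in $U$. Since $U$ is redundant for $Q$, some atom $V$ of $Q$ satisfies $c\in V\subsetneq U$. Pick $x\in U\setminus V$ and put $T=(C\setminus U)\cup\{x\}$.

An atom discriminating $c\le T$ contains $c$ and lies in $U\setminus\{x\}$, so it is not an atom of $P$. Thus $P$ implies $c\le T$. Since $V$ discriminates this duple, it is not in $P^\circ$. It is therefore equivalent to an axiom, whose right side is $T$.

(iii) The bound follows from (ii). A lost atom has width $n-|R|+1$, which is at most $|P|+1$ by Theorem 2. □

Example 1 attains the bound in (iii).

**Theorem 4.** *Let $Q=Q_\rho$, keep $P$ fixed and let $n\to\infty$.*

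*i) Suppose $P$ has a non-trivial axiom and $\rho=2^{-\beta n}$, with $0<\beta<1$ fixed. With probability tending to one, every atom of $\Pi$ has width $(1-\beta)n+O(\log n)$ and Eq. (3) holds.*

*ii) If $P=\{c\le b\}$ for distinct constants $b,c$, and $0<\rho<1$ is fixed, then $\mathbb E|\Pi|=n^{\log_2\ln n+O(1)}$.*

*Proof.* (i) Let $C_0$ be the set of constants in $P$, and put $n_0=|C_0|$ and $K=2^{n_0}$. For $x\notin C_0$, the singleton $\{x\}$ is an atom of $P$. Hence left sides in $P^\circ$ lie in $C_0$, and each term is the right side of at most $K$ members of $P^\circ$.

Suppose $U$ violates $P$ and $|C\setminus U|\ge\beta n+\log_2n+n_0+1$. By Eq. (6), it is an atom of $Q$ with probability at most $e^{-n}$.

Suppose instead that $|C\setminus U|\le\beta n-\log_2n$. For $x\in U$, the probability that some right side in $Q$ meets $U$ exactly in $x$ is at most $\rho K2^{|C\setminus U|}\le K/n$. For different $x$ these events involve disjoint sets of duples, so they are independent. By Theorem 2,

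$$\Pr(U\in\mathrm{Nr}(Q))\le n(K/n)^{(1-\beta)n-1}.$$

Both probabilities are $o(2^{-n})$. A union bound gives the claim on widths, and counting the sets of these widths gives the upper bound in Eq. (3).

For the lower bound, take an axiom $L\le R$ and $c\in L\setminus R$. Put $j=\lfloor\beta n-\log_2n\rfloor$. For each $j$-subset $Y$ of $C\setminus C_0$, let $U_Y=C\setminus(R\cup Y)$. This is an atom of $Q$ unless some right side in $Q$ lies in $R\cup Y$, which has probability at most $\rho K2^{n_0+j}\le K^2/n$. By Markov's inequality, with probability tending to one at least half of the $U_Y$ are atoms of $Q$.

Each of these contains some $V\in\mathrm{Nr}(Q)$ with $c\in V$. Such a $V$ discriminates $L\le R$, so $V\in\Pi$. Its complement has $j+O(\log n)$ elements, so it lies in at most $n^{O(\log n)}$ of the $U_Y$. Hence

$$|\Pi|\ge\tfrac12\binom{n-n_0}{j}n^{-O(\log n)}=2^{(H(\beta)+o(1))n}.$$

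(ii) Let $J$ be least with $(1-\rho)^{2^J}\le1/n$. For large $n$ we have $J=\log_2\ln n+O(1)$ and $(1-\rho)^{2^J}>n^{-2}$. In Eq. (2), the terms with $j<J$ are at most $n^J$. The term $j=J+i$ is at most $n^{J+i-2^i}/(1-\rho)$. This gives the upper bound.

Here $P^\circ$ consists of the duples $c\le b\odot N$ with $\emptyset\ne N\subseteq C\setminus\{b,c\}$. Fix a $J$-subset $Y$ of $C\setminus\{b,c\}$. Suppose that no observed $N$ lies in $Y$, and that for each $x\notin Y\cup\{b,c\}$ some observed $N$ satisfies $x\in N\subseteq Y\cup\{x\}$. Then $C\setminus(Y\cup\{b\})$ is a minimal atom of $Q$ containing $c$, and it belongs to $\Pi$.

These conditions are independent, and together they have probability at least $n^{-2}(1-1/n)^n$. Multiplying by $\binom{n-2}{J}=n^{J-o(1)}$ gives the lower bound. □

## C Exact recovery

### C.1 Data that determine the rule

**Definition 4.** $Q$ **$t$-determines** $P$ if every set of at most $t$ duples that implies $Q$ also implies $P$.

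**Theorem 5.** *Let $Q$ be a set of consequences of $P$, let $s=|P|\ge1$ and let $w\ge s+1$.*

*i) If $Q$ $(w+s)$-determines $P$, then $\mathrm{Nr}_w(Q)=\mathrm{Nr}(P)$.*

*ii) If $\mathrm{Nr}_w(Q)=\mathrm{Nr}(P)$, then $Q$ $(w-1)$-determines $P$.*

*iii) For all such $s$ and $w$, there are counterexamples to (i) with $w+s-1$ in place of $w+s$, and to (ii) with $w$ in place of $w-1$.*

*Proof.* By Theorem 2, $\mathrm{Nr}_w(P)=\mathrm{Nr}(P)$.

(i) Suppose the conclusion fails. By Theorem 1(iv), some atom $U$ of $Q$ with $|U|\le w$ violates $P$. Let $X=C\setminus U$, which is non-empty, and define

$$P'=\{C\le u:u\in U\}\cup\{X\le R: R\subseteq X\text{ is a right side in }P\}.$$

Then $|P'|\le w+s$. The set $U$ is an atom of $P'$, so $P'$ does not imply $P$.

Let $L\le T$ be a non-trivial duple of $Q$. If $T$ meets $U$, then $P'$ implies $C\le T$. Otherwise $T\subseteq X$, and also $L\subseteq X$ because $U$ is an atom of $Q$. By Theorem 1(ii), $T$ contains a right side $R$ of $P$, so $P'$ implies $L\le X\le R\le T$. Thus $P'$ implies $Q$, a contradiction.

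(ii) Let $P'$ imply $Q$, with $|P'|\le w-1$. By Theorem 2, each member of $\mathrm{Nr}(P')$ is an atom of $Q$ of width at most $w$. It is then a union of members of $\mathrm{Nr}_w(Q)=\mathrm{Nr}(P)$. Hence every atom of $P'$ is an atom of $P$, and $P'$ implies $P$.

(iii) Let $U$ be a set of $w$ constants, two of which are $c$ and $c'$. Take further constants $d,b_1,\dots,b_s$, and put

$$P=\{c\odot c'\odot d\le b_1\}\cup\{d\le b_j:2\le j\le s\},$$

$$Q=\{d\le b_j:1\le j\le s\}\cup\{c\odot c'\le b_1\odot u:u\in U\}.$$

The set $U$ is an atom of $Q$ that violates $P$, so $\mathrm{Nr}_w(Q)\ne\mathrm{Nr}(P)$.

Let $P'$ imply $Q$ but not $P$. Some atom $V$ of $P'$ discriminates $c\odot c'\le b_1$. Being an atom of $Q$, it contains $U$. For $u\in U$, the set $V\setminus\{u\}$ discriminates $c\odot c'\le b_1\odot u$, so it violates $P'$. As in Theorem 2, some right side in $P'$ meets $V$ exactly in $u$. By Theorem 1(ii), each $b_j$ is also a right side in $P'$. These $w+s$ right sides are distinct. Hence $Q$ $(w+s-1)$-determines $P$.

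For the second claim take $P=\{d\le b_j:j\le s\}$ and $Q=\{d\le b_j\odot u:j\le s,\ u\in U\}$. An atom of $Q$ that violates $P$ contains $U\cup\{d\}$, so $\mathrm{Nr}_w(Q)=\mathrm{Nr}(P)$. The $w$ duples $d\le u$ imply $Q$ but not $P$. □

### C.2 Examples in random contexts

**Definition 5.** Fix a distribution $\nu$ on subsets of $C$. A **training set of depth $m\ge1$** for $P$ contains, for each axiom, its examples in $m$ contexts drawn from $\nu$. All draws are independent. It may also contain further consequences of $P$, chosen by any procedure that may depend on the draws.

A **learner** is a possibly randomized map from sets of duples to models. It succeeds if it returns the freest model of $P$.

In the next two theorems, $2\le w\le n$ and $w$ is at least the width of every member of $\mathrm{Nr}(P)$.

**Theorem 6.** *Let $Q$ be a set of consequences of $P$.*

*i) Suppose that, for each axiom, $Q$ contains its examples in a family of contexts that no set of at most $w-1$ constants meets entirely. Then $\mathrm{Nr}_w(Q)=\mathrm{Nr}(P)$. In particular, $w$ pairwise disjoint contexts per axiom suffice.*

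*ii) Suppose a context drawn from $\nu$ misses each set of $w-1$ constants with probability at least $\gamma$. For a training set of depth $m$, the equality in (i) fails with probability at most $|P|\binom n{w-1}(1-\gamma)^m$.*

*Proof.* Let $U$ be an atom of $Q$ of width at most $w$ that discriminates an axiom $L\le R$. It discriminates none of the observed examples of that axiom, so $U\setminus L$ meets each of their contexts. Since $|U\setminus L|\le w-1$, Theorem 1(iv) gives (i). A union bound over axioms and sets of $w-1$ constants gives (ii). □

**Theorem 7.** *Let $P$, $\nu$ and $m$ be arbitrary. Let $\varepsilon$ be the probability that $\mathrm{Nr}_w(Q_0)\ne\mathrm{Nr}(P)$, where $Q_0$ is a training set of depth $m$ with nothing added. Every learner, even one that knows $\nu$, $m$ and $w$, fails with probability at least $\varepsilon/2$ on some training set of depth $m$ for a rule $P'$. Here $P'$ is implied by $P$ and has at most $(w-1)|P|$ axioms.*

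*Proof.* Draw $Q_0$. With probability $\varepsilon$, it has an atom of width at most $w$ that violates $P$. In that event let $U$ be the first such atom in a fixed order. Form $P_U$ from $P$ by replacing each axiom $L\le R$ discriminated by $U$ with the duples

$$L\le R\odot x,\qquad x\in U\setminus L.$$

Then $P$ implies $P_U$, and $|P_U|\le(w-1)|P|$. Since $U$ is an atom of $P_U$, the two rules have different freest models. Moreover, $P_U$ implies $Q_0$, because $U\setminus L$ meets every drawn context of a replaced axiom.

Draw a fresh set $Q_1$ of $m$ examples for each axiom of $P_U$, and give $D=Q_0\cup Q_1$ to the learner. If there is no such $U$, give it $D=Q_0$.

The set $D$ is a training set for $P$, with $Q_1$ as the added part. Conditionally on each value of $U$, it is also a training set for $P_U$, with $Q_0$ as the added part. Let $\delta$ be the largest failure probability of the learner over these finitely many cases.

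The output is the freest model of $P$ with probability at least $1-\delta$. With probability at least $\varepsilon(1-\delta)$, the atom $U$ exists and the output is the freest model of $P_U$. These events are disjoint. Hence $(1+\varepsilon)(1-\delta)\le1$, and $\delta\ge\varepsilon/2$. □

**Theorem 8.** *Fix $s\ge1$, $0<\eta<1$ and $\alpha>0$ with $\alpha^s\le1/2$. Let $\nu$ omit each constant independently with probability $\alpha$, let $n\ge s+2$, and let $m^*$ be as in Eq. (5).*

*i) If $m\ge(1+\eta)m^*$, then for every rule with at most $s$ axioms and every training set of depth $m$, Eq. (4) holds with probability at least $1-n^{-\eta s}$.*

*ii) If $m\le(1-\eta)m^*$ and $n\to\infty$, every learner fails with probability at least $1/2-o(1)$ on some such rule and training set.*

*Proof.* Put $a=\alpha^s$ and $w=s+1$.

(i) By Theorems 2 and 6(ii), the failure probability is at most $s\binom ns(1-a)^m\le n^sn^{-(1+\eta)s}$.

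(ii) Apply Theorem 7 to $P=\{c\le b\}$. It is enough to prove $\varepsilon\to1$. Let $Z$ count the $s$-subsets $V$ of $C\setminus\{b,c\}$ that meet all $m$ contexts. For each of them, $V\cup\{c\}$ is an atom of $Q_0$ that violates $P$. Hence $\varepsilon\ge\Pr(Z>0)$.

A context meets two $s$-sets with $i$ common elements with probability $(1-a)^2r_i$, where

$$r_i=\frac{1-2a+a^2\alpha^{-i}}{(1-a)^2}.$$

Since $1-2a\ge0$, the function $i\mapsto\ln r_i$ is convex. Also $r_0=1$ and $r_s=1/(1-a)$. Therefore

$$r_i^m\le(1-a)^{-mi/s}\le n^{(1-\eta)i}.$$

Two independent uniform $s$-subsets share exactly $i$ elements with probability at most $\binom si\big(\frac{s}{n-2}\big)^i$. It follows that

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\sum_{i=0}^s\binom si\left(\frac{s\,n^{1-\eta}}{n-2}\right)^i\le\exp\left(\frac{s^2n^{1-\eta}}{n-2}\right)\longrightarrow1.$$

By the Cauchy–Schwarz inequality, $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. □

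## D Other algebras

### D.1 Definitions

Let $\mathcal V$ be a locally finite variety and $F$ its free algebra on $C$. An axiom is a pair of elements of $F$. The consequences of a set $S$ of axioms form the congruence $\theta_S$ generated by $S$, and the freest model is $F/\theta_S$. Two axioms are equivalent if they generate the same congruence.

**Definition 6.** An **atom** of a congruence $\sigma$ is a proper meet-irreducible congruence containing $\sigma$. An **atomization** of $\sigma$ is a set of atoms with intersection $\sigma$. It is **irredundant** if no proper subset is an atomization. An atom is **non-redundant** if it belongs to some irredundant atomization. Atoms of $S$ are atoms of $\theta_S$, and an atom **violates** $P$ if it does not contain $P$.

Atomizations are the subdirect decompositions into subdirectly irreducible algebras [4]. For semilattices these notions agree with Appendix A, except that the null atom $U=C$ is omitted [1, Theorems 9 and 18].

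**Definition 7.** Write $\sigma\prec\tau$ if $\tau$ covers $\sigma$ in a congruence lattice. A congruence $\mu$ **separates** this cover if $\mu\cap\tau=\sigma$. An **extremal atom** of $\sigma$ is a congruence maximal among those separating some given cover $\sigma\prec\tau$. It is meet-irreducible, because every larger congruence contains $\tau$.

**Definition 8.** $\mathcal V$ has **unique decompositions** if each congruence of each finite member has exactly one irredundant atomization. By passing to quotients, it is enough to require this for the equality relation. We call $\mathcal V$ **meet-semidistributive** if the congruences of its finite members satisfy

$$\xi\cap\mu=\xi\cap\kappa\ \Longrightarrow\ \xi\cap(\mu\vee\kappa)=\xi\cap\mu.$$

### D.2 Basic results

**Theorem 9** (after [19]). *$\mathcal V$ has unique decompositions if and only if each cover in each finite member is separated by exactly one meet-irreducible congruence. In that case, the irredundant atomization of $\sigma$ is contained in every atomization of $\sigma$.*

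*Proof.* Let a meet-irreducible $\mu$ separate $\sigma\prec\tau$. Adding $\mu$ to an atomization of $\tau$ gives an atomization of $\sigma$. Prune it to an irredundant one. It retains $\mu$, which is its only member separating the cover. Thus, in any locally finite variety:

$(*)$ Every meet-irreducible congruence separating $\sigma\prec\tau$ is a non-redundant atom of $\sigma$, and different ones give different irredundant atomizations.

This proves one direction. Conversely, suppose each cover $\sigma\prec\tau$ has a single separating meet-irreducible $\mu_\tau$. Every atomization of $\sigma$ has a member not containing $\tau$, so it includes $\mu_\tau$. The intersection of all the $\mu_\tau$ contains no cover of $\sigma$, so it equals $\sigma$. □

### D.3 The dichotomies

**Theorem 10.** *Let $Q$ be a set of consequences of $P$. Suppose the consequences of $P$ not implied by $Q$ fall into at most $k$ equivalence classes.*

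*i) If $\mathcal V$ has unique decompositions, at most $k$ atoms of $Q$ violate $P$. Every other non-redundant atom of $Q$ is a non-redundant atom of $P$.*

*ii) If $\mathcal V$ is meet-semidistributive, the extremal atoms of $Q$ form an irredundant atomization. At most $k$ of them violate $P$, and each of the others contains an extremal atom of $P$.*

For the data in Eq. (1), one can take $k=|P|$.

*Proof.* (i) Take a chain $\theta_Q=\sigma_0\prec\cdots\prec\sigma_\ell=\theta_P$, and choose a pair in each $\sigma_i\setminus\sigma_{i-1}$. These pairs are inequivalent and are not implied by $Q$, so $\ell\le k$. An atom of $Q$ that violates $P$ separates one of these covers. By Theorem 9 there are at most $\ell$ such atoms.

The other atoms of $Q$ have intersection $\theta_P$. The violating atoms and the irredundant atomization of $\theta_P$ therefore form an atomization of $\theta_Q$. By Theorem 9 it includes every non-redundant atom of $Q$.

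(ii) By semidistributivity, the join of all congruences separating $\sigma\prec\tau$ also separates this cover. Call it $\kappa_\tau$. These are the extremal atoms of $\sigma$. Their intersection contains no cover of $\sigma$, so it equals $\sigma$. Each $\kappa_\tau$ contains all other covers of $\sigma$, so none can be omitted.

Now let $\sigma=\theta_Q$. Distinct covers intersect in $\sigma$, so pairs chosen from their differences with $\sigma$ are inequivalent. Hence at most $k$ covers lie in $\theta_P$.

If a cover $\tau$ lies in $\theta_P$, then $\kappa_\tau$ violates $P$. Otherwise some extremal atom of $P$ does not contain $\tau$. That atom separates $\sigma\prec\tau$, so it is contained in $\kappa_\tau$. □

**Theorem 11.** *For an axiom $e$, let $Q_e$ be the set of its consequences that are not equivalent to it.*

*i) If $\mathcal V$ does not have unique decompositions, there is a number $d$ with the following property. For every $n>d$, there is an axiom $e$ over $n$ constants that is violated by at least $2^{n-d}$ non-redundant atoms of $Q_e$.*

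*ii) If $\mathcal V$ is not meet-semidistributive, the same holds with extremal atoms.*

*Proof.* (i) Apply Theorem 9 and pass to a quotient. We obtain a finite $A\in\mathcal V$, a minimal non-trivial congruence $\theta$, and distinct meet-irreducible congruences $\mu,\kappa$ with

$$\mu\cap\theta=\kappa\cap\theta=0,$$

where $0$ is the equality relation. Exchanging names if necessary, choose $(u,v)\in\kappa\setminus\mu$. Put $d=|A|$, $t=n-d$ and $I=\{u,v\}^t$.

Let $B$ be the subalgebra of $A^I$ generated by the $d$ constant functions and the $t$ coordinate functions $g_r(i)=i_r$. Each generator takes its values in a single $\kappa$-class. Since $\kappa$ is a congruence, so does every element of $B$. Define the congruence

$$\Theta=\{(f,g)\in B^2:(f(i),g(i))\in\theta\text{ for all }i\in I\}.$$

It is non-trivial, because $B$ contains the constant functions.

Suppose $(f,g)\in\Theta$ and $(f(i),g(i))\in\mu$ for one index $i$. Then $f(i)=g(i)$. All values of $f$ and $g$ therefore lie in one $\kappa$-class, and $\kappa\cap\theta=0$ gives $f=g$. Let $\mu_i$ be the preimage of $\mu$ under the projection of $B$ onto coordinate $i$. We have shown that

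$$\mu_i\cap\Theta=0\qquad\text{for every }i\in I. \tag{7}$$

The projections are onto, so $B/\mu_i\cong A/\mu$ and each $\mu_i$ is meet-irreducible. The $\mu_i$ are distinct, because $\mu_i$ identifies $g_r$ with the constant function $u$ exactly when $i_r=u$.

Let $h:F\to B$ send the $n$ constants to the $n$ generators, and put $M_i=h^{-1}(\mu_i)$. These are $2^t$ distinct meet-irreducible congruences of $F$. Among the pairs in $h^{-1}(\Theta)\setminus\ker h$, choose $e$ so that the congruence $\theta_e$ it generates is minimal.

A pair in $Q_e$ lies in $h^{-1}(\Theta)$ and generates a strictly smaller congruence, so it lies in $\ker h$. Thus $Q_e=\theta_e\cap\ker h$. Every congruence strictly below $\theta_e$ consists of pairs from $Q_e$, so $Q_e\prec\theta_e$.

Each $M_i$ contains $\ker h$, and by Eq. (7) none contains $e$. Hence all the $M_i$ separate $Q_e\prec\theta_e$. By $(*)$ they are non-redundant atoms of $Q_e$, and they violate $e$.

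(ii) In some finite member there are congruences with

$$\xi\cap\mu_0=\xi\cap\kappa_0=\sigma,\qquad \xi\cap(\mu_0\vee\kappa_0)\ne\sigma.$$

Choose $\tau$ with $\sigma\prec\tau\subseteq\xi\cap(\mu_0\vee\kappa_0)$. Both $\mu_0$ and $\kappa_0$ separate this cover. Enlarge them to maximal separating congruences $\mu$ and $\kappa$. These are distinct, since their join contains $\tau$.

Factor out $\sigma$ and carry out the construction in (i), with $\theta=\tau/\sigma$. A congruence of $F$ strictly above $M_i$ is the preimage of a congruence of $A$ strictly above $\mu$. By maximality of $\mu$, that congruence contains $\theta$, so its preimage contains $e$. Each $M_i$ is therefore maximal among the congruences separating $Q_e\prec\theta_e$, and so it is an extremal atom of $Q_e$. □
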